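# Weighted Random Popular Matchings under Arbitrary Preference Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the existence of popular matchings of $n$ weighted applicants to $m\ge n$ items, when the applicants draw strict and complete preference lists independently from a common distribution. For the uniform distribution, Mahdian found the threshold $m\approx1.42n$ for equal weights, and Itoh and Watanabe found the threshold $m\approx n^{4/3}$ for two weights $w_1\ge2w_2$. We determine the smallest threshold that any distribution can achieve. For equal weights, we prove that the uniform distribution maximizes the probability that a popular matching exists, exactly and for all $n$ and $m$. Hence no distribution improves Mahdian's constant. For fixed weights $w_1>\cdots>w_k$ with $k\ge2$, each held by a constant fraction of the applicants, the smallest threshold is $n^{6/5}$ if $w_i\ge2w_{i+1}$ for all $i$, and $n^{4/3}$ otherwise. In the same setting with $m=O(n)$, whatever the distribution, with high probability every matching loses some vote by a margin $\Omega(n)$.

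**Key Words:** Random Popular Matchings, Weighted Popular Matchings, Nonuniform Preferences, Thresholds, Log-Concave Polynomials.

## 1 Introduction

Let $A$ be a set of $n$ applicants and $I$ a set of $m$ items. Every applicant $x$ has a weight $w(x)>0$ and a preference list that ranks all items without ties. A matching gives each applicant at most one item and each item to at most one applicant. Being unmatched is worse than receiving any item.

Two matchings are compared by a vote. The *margin* of $M'$ over $M$ is the weight of the applicants who are better off in $M'$, minus the weight of those who are better off in $M$. A matching is *popular* [4, 11] if no matching has a positive margin over it. Applicants of equal weight form a *category*. We write $A_1,\dots,A_k$ for the categories and $w_1>\cdots>w_k$ for their weights. One may think of them as the membership tiers of a rental service.

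Popular matchings need not exist, so one would like to know how many items make them likely. For uniformly random lists, a linear supply suffices for one category but not for two. Real preferences are not uniform, and in voting theory the failure of majority rule depends heavily on the distribution. It is therefore natural to ask how much of this need for surplus items comes from popularity itself, and how much from the uniform model.

To answer this, we let the applicants draw their lists independently from an arbitrary distribution $D$ on the $m!$ lists. Let $P(D)$ be the probability that a popular matching exists, and let
$$P^*=\max_D P(D).$$
The maximizing distribution may depend on $n$, $m$ and the weights. We denote the uniform distribution by $\mathcal U$.

### 1.1 Known Results

Abraham, Irving, Kavitha and Mehlhorn [1] characterized popular matchings for a single category. Mestre [11] treated arbitrary weights. His characterization takes a particularly simple form when $w_i\ge2w_{i+1}$ for all $i$. We call such weights *separated*.

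For a single category, Mahdian [9] showed that $P(\mathcal U)$ passes from $o(1)$ to $1-o(1)$ at $m=\alpha_*n$, where $\alpha_*\approx1.42$ is the positive root of $x^2=e^{1/x}$. Ruangwises and Itoh [13] extended this to uniformly random lists of fixed length. Itoh and Watanabe [5] considered two categories of linear size with separated weights, and proved that the threshold for $P(\mathcal U)$ has order $n^{4/3}$. We know of no earlier threshold results for popular matchings under general distributions.

Extremal questions over all distributions have been studied for ordinary elections. Tsetlin, Regenwetter and Grofman [15] showed that, for three candidates and within a natural class of distributions, the uniform one *minimizes* the probability of a Condorcet winner. Sauermann [14] found the minimum over all distributions for an odd number of voters. The maximum is trivially $1$ in an election, since the voters may all agree. In a matching problem, applicants who agree compete for the same items, and it is the maximum that is nontrivial.

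### 1.2 Main Results

Our first result is an exact inequality.

**Theorem 4.1:** *For a single category and all $n$, $m$ and $D$, we have $P(D)\le P(\mathcal U)$.*

With weights, the uniform distribution can be beaten by a polynomial factor, but no distribution has a linear threshold.

**Theorem 6.2:** *Fix weights $w_1>\cdots>w_k>0$ and $\delta>0$. Suppose that each category has at least $\delta n$ applicants, that $m\ge n$, and that $n\to\infty$.*

1. *Let $k=1$ and $m=\lceil\alpha n\rceil$ for a constant $\alpha\geq1$. Then $P^*\to0$ if $\alpha<\alpha_*$, and $P^*\to1$ if $\alpha>\alpha_*$.*
2. *Let $k\ge2$ with separated weights. Then $P^*\to0$ if $m/n^{6/5}\to0$, and $P^*\to1$ if $m/n^{6/5}\to\infty$.*
3. *Let $w_i<2w_{i+1}$ for some $i$. Then $P^*\to0$ if $m/n^{4/3}\to0$, and $P^*\to1$ if $m/n^{4/3}\to\infty$.*

Thus Mestre's factor $2$ is exactly the point at which the optimal exponent changes. A single distribution, which does not depend on the weights, attains both superlinear thresholds. The lower bounds in parts 2 and 3 need only two groups of linear size to share a distribution, and all other lists may be fixed arbitrarily (Theorems 5.1 and 5.2). The classification also extends to weights drawn from any fixed law (Corollary 6.1).

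With a linear supply, popularity fails by a wide margin.

**Theorem 5.3:** *Fix $k\ge2$ weights, $\delta>0$ and $C\ge1$. There is $c>0$ such that, for all large $n$, if $|A_1|,|A_2|\ge\delta n$ and $n\le m\le Cn$, then for every $D$ the following holds with probability at least $1-e^{-cn}$: every matching is beaten by some matching with margin at least $cn$.*

In the terminology of McCutchen [10], the least unpopularity margin is linear in $n$.

The proof of Theorem 4.1 has two steps. The first makes the lists uniform below the first position. It combines symmetry with the log-concavity of matroid polynomials [2, 3], a device that Kovačević [8] used to show that uniform sampling maximizes the probability of independence in a transitive matroid. Our matroid depends on the set of first choices, so the same averaging cannot make the first choices uniform. The second step does this by a separate combinatorial argument.

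For the weighted lower bounds, we expose the lists in two rounds. The first round fixes the relevant first items and leaves many displaced applicants whose lists are still independent and identically distributed.

## 2 Preliminaries

For $J\subseteq I$, let $\operatorname{best}(x,J)$ be the first item on the list of $x$ that lies outside $J$. It is undefined if $J=I$. Following [1, 11], define successively for $i=1,\dots,k$ and $x\in A_i$
$$f(x)=\operatorname{best}(x,F_{<i}),\qquad F_i=\{f(x):x\in A_i\},\qquad s(x)=\operatorname{best}(x,F_{\le i}).$$
Here $F_{<i}=\bigcup_{j<i}F_j$, and $F_{\le i}$ and $F_{>i}$ are defined likewise. Undefined values are omitted from $F_i$. For a single category we write $F=F_1$.

A family of sets is *feasible* if it has a system of distinct representatives. We use three known results.

**Proposition 2.1 ([1]).** *A single category instance has a popular matching if and only if $F=I$ or the family $(\{f(x),s(x)\})_{x\in A}$ is feasible.*

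**Proposition 2.2 ([9]; see also [13]).** *For a single category and $m=\lceil\alpha n\rceil$ with constant $\alpha\ge1$, $P(\mathcal U)$ tends to $0$ if $\alpha<\alpha_*$ and to $1$ if $\alpha>\alpha_*$.*

**Proposition 2.3 ([2, Theorem 4.2]; see also [3]).** *For every matroid, the polynomial $g(z)=\sum_B\prod_{e\in B}z_e$, where $B$ ranges over the bases, is log-concave. That is,*
$$g(\theta z+(1-\theta)z')\ge g(z)^\theta g(z')^{1-\theta}$$
*for nonnegative vectors $z,z'$ and $0<\theta<1$.*

We also use the Chernoff bound in the following form: a binomial variable with mean at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 Obstructions and Certificates for Popularity

All statements in this section are deterministic. Given a matching $M$, we say that $x$ *wants* an item if $x$ prefers it to its outcome under $M$.

A *switch* for $M$ is a matching that has a positive margin over $M$ and differs from it on at most three applicants. As in [7], we call $M$ *locally popular* if it has no switch. Every popular matching is locally popular.

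The next lemma is essentially Mestre's necessary condition [11, Lemmas 1 and 2]. We include a proof because we need it under the weaker hypothesis.

**Lemma 3.1.** *Let $M$ be locally popular.*

*(a) If $x$ wants $p$, then $p$ is held by an applicant $y$ with $w(y)\ge w(x)$ and $p=f(y)$.*

*(b) Every $p\in F_i$ is held by some $y\in A_i$ with $f(y)=p$.*

**Proof:** An item wanted by $x$ is held by an applicant at least as heavy as $x$. Otherwise, giving it to $x$ and leaving its holder (if any) unmatched would be a switch.

We prove by induction on $i$ both (b) and the remaining part of (a) for holders $y\in A_i$. By the induction hypothesis, no member of $A_i$ holds an item of $F_{<i}$. So a member of $A_i$ who does not hold its $f$-item wants it.

Suppose that $y\in A_i$ holds $p\ne f(y)$ and that $x$ wants $p$. Then $f(y)$ is held by some $z$ with $w(z)\ge w_i$. If $w(z)>w_i$, the induction hypothesis gives $f(y)=f(z)\in F_{<i}$, which is impossible. Hence $w(z)=w_i$. Give $p$ to $x$ and $f(y)$ to $y$, and leave $z$ unmatched unless $z=x$. The margin is at least $w(x)>0$, a contradiction. This proves (a).

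For (b), let $p=f(x)$ with $x\in A_i$, and suppose that $x$ does not hold $p$. Then $x$ wants $p$, so its holder $y$ has $w(y)\ge w_i$ and $f(y)=p$. Since $p\notin F_{<i}$, we have $y\in A_i$. ∎

Our first obstruction is the subgraph $G_1'$ of Itoh and Watanabe [5], with its two second items allowed to coincide.

**Lemma 3.2.** *If distinct $x,x'\in A_i$ satisfy $f(x)=f(x')$ and $s(x),s(x')\in F_{>i}$, then no matching is locally popular.*

**Proof:** In a locally popular matching one of the two, say $x$, does not hold $f(x)$. By Lemma 3.1(b), $x$ holds no item of $F_{\le i}$, and $s(x)$ is held by a lighter applicant. So $x$ wants $s(x)$, contrary to Lemma 3.1(a). ∎

The second obstruction concerns weights that are close together. Let $0<a\le b<2a$. Let $B$ be the set of applicants with weights in $[a,b]$, and let $F^+$ be the union of the sets $F_i$ with $w_i>b$. For $z\in B$ put
$$h(z)=\operatorname{best}(z,F^+),\qquad H=h(B),\qquad h'(z)=\operatorname{best}(z,F^+\cup H).\tag{1}$$
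Call $y\in B$ *outranked* if some $x\in B$ has $h(x)=h(y)$ and $w(x)>w(y)$.

**Lemma 3.3.** *If $F^+\cup H\ne I$ and two outranked applicants have the same value of $h'$, then no matching is locally popular.*

**Proof:** Let $M$ be locally popular. We first show:

$(*)$ If $z\in B$ wants $p\notin F^+$, then $p$ is held by some $u\in B$ with $h(u)=p$.

By Lemma 3.1(a), the holder $u$ has $w(u)\ge a$ and $f(u)=p\notin F^+$. Hence $u\in B$. If $p\ne h(u)$, then $u$ wants $h(u)$, which for the same reason is held by some $v\in B$. Give $p$ to $z$ and $h(u)$ to $u$, and leave $v$ unmatched unless $v=z$. The margin is at least $2a-b>0$. This contradiction proves $(*)$.

Now let $y$ be outranked by $x$. By Lemma 3.1(b), no member of $B$ holds an item of $F^+$. Suppose that $y$ holds $p=h(z)\in H$. Either $z=y$, or $z$ wants $p$ and $(*)$ applies. In both cases $p=h(y)=h(x)$. Then $x$ wants the item of a lighter applicant, which is impossible.

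So $y$ holds nothing in $F^+\cup H$. By $(*)$, it does not want $h'(y)$, and therefore it holds $h'(y)$. Two applicants cannot hold the same item, so the lemma follows. ∎

To prove popularity we use prices. This is the usual certificate from linear programming duality; see [6].

**Lemma 3.4.** *Let $M$ match every applicant. Suppose that prices $\pi:I\to[0,\infty)$ vanish on unmatched items and satisfy, for every $x$,*
$$\pi(M(x))\le w(x),\qquad \pi(p)\ge\pi(M(x))+w(x)\quad\text{for every }p\text{ that }x\text{ wants}.$$
*Then $M$ is popular.*

**Proof:** Give the outcome "unmatched" price $0$. The contribution of $x$ to the margin of a matching $M'$ over $M$ is at most $\pi(M'(x))-\pi(M(x))$. These differences sum to at most $0$, because $M$ uses every item of positive price. ∎

## 4 The Optimal Distribution for a Single Category

In this section $k=1$. For a probability vector $\lambda$ on $I$, let $D_\lambda$ be the distribution that draws the first item from $\lambda$ and orders the other items uniformly at random.

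**Lemma 4.1.** *If the first item of $D$ has law $\lambda$, then $P(D)\le P(D_\lambda)$.*

**Proof:** The event $F=I$ has the same probability under both distributions. Fix a nonempty proper subset $J$ of $I$, and put $S=I\setminus J$. Call a sequence $(e_1,\dots,e_n)$ of pairs in $J\times S$ *good* if it is feasible and every item of $J$ occurs in it. Define
$$g(z)=\sum_{(e_1,\dots,e_n)\text{ good}}z_{e_1}\cdots z_{e_n}.$$
Let $z^D_{pq}$ be the probability that a list drawn from $D$ begins with $p$ and has $q$ as its best item in $S$. By Proposition 2.1,
$$\Pr_D[F=J\text{ and a popular matching exists}]=g(z^D).\tag{2}$$

We claim that $g$ is log-concave. We may assume that a good sequence exists, so $n\le m$. For $L\ge n$, let $E=J\times S\times\{1,\dots,L\}$, and let $Z$ be a set of $m-n$ new elements. Join $(p,q,l)\in E$ to the items $p$ and $q$, and join every element of $Z$ to all of $S$. Let $\mathcal N$ be the resulting transversal matroid on $E\cup Z$.

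An $n$-subset $B\subseteq E$ gives a good sequence if and only if $B\cup Z$ can be perfectly matched with $I$. Indeed, such a perfect matching provides distinct representatives for $B$, and it must cover $J$ with elements of $B$. Conversely, take distinct representatives for a good set $B$. If $p\in J$ is unused, some pair containing $p$ is represented by its item in $S$, and we represent it by $p$ instead. Once all of $J$ is used, the $m-n$ unused items lie in $S$ and can be matched with $Z$.

The good subsets of $E$ are thus the bases of the contraction $\mathcal N/Z$. In the basis polynomial of this matroid, substitute $z_{pq}/L$ for the variable of $(p,q,l)$ and multiply by $n!$. The result is log-concave by Proposition 2.3. It equals
$$\sum_{(e_1,\dots,e_n)\text{ good}}c_L(e_1,\dots,e_n)\,z_{e_1}\cdots z_{e_n},$$
where $c_L$ is the probability that independent uniform labels $l_j\in\{1,\dots,L\}$ make the elements $(e_j,l_j)$ distinct. Since $c_L\to1$ as $L\to\infty$, the claim follows.

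The polynomial $g$ is invariant under permutations of $S$. By log-concavity, replacing $z^D$ by its average over these permutations does not decrease $g$. That average has entries $\lambda_p/|S|$, so it is $z^{D_\lambda}$. Summing (2) over $J$ completes the proof. ∎

It remains to make $\lambda$ uniform. We begin with a consequence of Hall's theorem.

**Lemma 4.2.** *Let $(N_x)_{x\in X}$ be a finite family of finite sets, let $K\subseteq X$, and let $u,v$ be two items in none of the sets. A* split *adds exactly one of $u,v$ to $N_x$ for each $x\in K$. Then either all splits are feasible, or none is, or there is a nonempty $K^*\subseteq K$ such that a split is infeasible exactly when it adds the same item for all members of $K^*$.*

**Proof:** The function $\Delta(B)=|B|-|\bigcup_{x\in B}N_x|$ is supermodular. By Hall's theorem, a split is feasible if and only if every $B\subseteq X$ receives at least $\Delta(B)$ of the two new items.

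No split is feasible if some $B$ has $\Delta(B)\ge3$, or has $\Delta(B)\ge1$ and misses $K$. Otherwise only the sets with $\Delta(B)=2$ impose a condition. If there are none, all splits are feasible. If $B$ and $B'$ are two such sets, then
$$\Delta(B\cap B')\ge4-\Delta(B\cup B')\ge2.$$
So there is a unique minimal such set $B^*$, and we take $K^*=B^*\cap K$. ∎

Let $d=(d_p)_{p\in I}$ be a vector of nonnegative integers with sum $n$. Let $\psi(d)$ be the probability of a popular matching when exactly $d_p$ applicants rank $p$ first and the remainders of the lists are independent and uniform. If $d$ has no zero entry, then $\psi(d)=1$. Otherwise the $s$-items are independent and uniform on $S=\{p:d_p=0\}$. The function $\psi$ is symmetric in the coordinates of $d$.

**Lemma 4.3.** *Let $d_p\ge d_q+2$, and obtain $d'$ from $d$ by moving one unit from $p$ to $q$. Then $\psi(d)\le\psi(d')$.*

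**Proof:** *Case 1: $d_q\ge1$.* The set $S$ does not change, and we may assume that it is nonempty. Let $K$ consist of the $r=d_p+d_q$ applicants whose first item is $p$ or $q$. We may first draw all the $s$-items, and then decide uniformly at random which $d_p$ members of $K$ have first item $p$. By Lemma 4.2, the conditional probability of infeasibility is identically $0$, identically $1$, or
$$\left[\binom{d_p}{j}+\binom{d_q}{j}\right]\Big/\binom rj,\qquad j=|K^*|.$$
Passing to $d'$ reduces the numerator by $\binom{d_p-1}{j-1}-\binom{d_q}{j-1}\ge0$.

*Case 2: $d_q=0$.* Here the move relieves $p$ but removes $q$ from $S$. Put $a=d_p\ge2$ and $\sigma=|S|$. If $\sigma=1$, then $\psi(d')=1$, so assume $\sigma\ge2$. Under $d'$, the applicant with first item $q$ can take that item, which nobody else can use. We ignore this applicant.

Let $B$ be the set of applicants whose first item is neither $p$ nor $q$. Define $\Phi(\omega_0;\omega_1,\dots,\omega_j)$ to be the probability that the option sets of $B$ are feasible in the following experiment. Each member keeps its first item as an option. Independently, it receives either no second option or one of $j$ further items, with probabilities proportional to $\omega_0,\omega_1,\dots,\omega_j$. Two operations never decrease $\Phi$:

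- **(M1)** moving probability from "no second option" to the items;
- **(M2)** moving probability from a more likely item to a less likely one, without reversing their order.

The first is clear by coupling. For the second, condition on the set of applicants who receive one of the two items, and on all the other draws. By Lemma 4.2, the probability of infeasibility is $0$, $1$, or $\theta^{|K^*|}+(1-\theta)^{|K^*|}$, where $\theta$ is the relative probability of one of the two items. This does not increase as $\theta$ approaches $1/2$.

Under $d$, let $Z$ be the set of $s$-items of the $a$ applicants with first item $p$, and put $\rho=a-|Z|$.

- If $\rho\ge2$, these applicants cannot all be served.
- If $\rho=1$, they can be served but use all of $Z\cup\{p\}$. For $B$, drawing an item of $Z$ amounts to having no second option.
- If $\rho=0$, they leave at most one item of $Z$ free, and they can leave any prescribed one. For $B$, the set $Z$ acts as a single item.

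Writing $1^j$ for a string of $j$ ones, define
$$\Phi_0(\omega)=\Phi(0;\omega,1^{\sigma-a}),\qquad \Phi_1(\omega)=\Phi(\omega;1^{\sigma-a+1}).$$
Under $d$, the conditional probability of feasibility is $\Phi_0(a)$ if $\rho=0$, and $\Phi_1(a-1)$ if $\rho=1$. Define $Z'$ and $\rho'=a-1-|Z'|$ in the same way under $d'$. The corresponding probabilities are $\Phi_0(a-1)$ and $\Phi_1(a-2)$.

We couple the two experiments so that $\rho\ge\rho'$. By symmetry, we may assume that under $d$ the first of the $a$ applicants draws $q$. Draw $a-1$ independent uniform items from $S\setminus\{q\}$ and use them for $d'$. Replace each of them by $q$ independently with probability $1/\sigma$. The results are independent and uniform on $S$, and we use them as the other draws for $d$. Then $Z\subseteq Z'\cup\{q\}$, so $\rho\ge\rho'$.

It remains to compare the conditional probabilities when $\rho\le1$.

- If $(\rho,\rho')=(0,0)$, then $\Phi_0(a)\le\Phi_0(a-1)$ by (M2). Indeed, move probability $\frac1{\sigma-1}-\frac1\sigma$ from the first item to each of the others. The first item retains at least $\frac{a-1}{\sigma-1}\ge\frac1{\sigma-1}$.
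- If $(\rho,\rho')=(1,0)$, then $\sigma\ge a$. Moving all the probability of "no second option" to one item gives $\Phi_1(a-1)\le\Phi_0(a)\le\Phi_0(a-1)$.
- If $(\rho,\rho')=(1,1)$, then $\sigma\ge a-1$, so $\frac{a-1}{\sigma}\ge\frac{a-2}{\sigma-1}$. Hence $\Phi_1(a-1)\le\Phi_1(a-2)$ by (M1).

Taking expectations gives $\psi(d)\le\psi(d')$. ∎

**Theorem 4.1.** *For a single category and all $n$, $m$ and $D$, we have $P(D)\le P(\mathcal U)$. More precisely, $P(D)\le P(D_\lambda)\le P(\mathcal U)$, where $\lambda$ is the law of the first item of $D$.*

**Proof:** The first inequality is Lemma 4.1. The second follows from Lemma 4.3 by a standard majorization argument (see [12]), which we include.

Let $\lambda_p>\lambda_q$. Keep $\lambda_p+\lambda_q$ and all other coordinates fixed, and vary $\theta=\lambda_q/(\lambda_p+\lambda_q)$. Condition on the first-choice counts of all items other than $p$ and $q$. Their law does not depend on $\theta$. Then $r=d_p+d_q$ is fixed, and $d_q$ is binomial with parameters $r$ and $\theta$.

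Let $\phi(j)$ be the value of $\psi$ when $d_q=j$. We have $\phi(j)=\phi(r-j)$, and Lemma 4.3 gives $\phi(j)\le\phi(j+1)$ for $j<(r-1)/2$. As shown in Appendix A.1, it follows that
$$\frac{d}{d\theta}\sum_{j=0}^r\phi(j)\binom rj\theta^j(1-\theta)^{r-j}\ge0\qquad(0\le\theta\le1/2).\tag{3}$$

So moving probability from $p$ to $q$, without reversing their order, does not decrease $P(D_\lambda)$. Apply this with $\lambda_p>1/m>\lambda_q$ until one of the two equals $1/m$. After finitely many such moves $\lambda$ is uniform, and then $D_\lambda=\mathcal U$. ∎

## 5 Lower Bounds for the Weighted Popular Matching Problem

The argument rests on the fact that a sample from any distribution covers a fair share of that distribution's mass. Let $\mu$ be a distribution on at most $m$ points, and let $Q$ be the set of values of $r\le m$ independent samples from it. Appendix A.2 shows that
$$\Pr\left[\mu(Q)<\frac r{16m}\right]\le e^{-r/32}.\tag{4}$$

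For the rest of the section, given an integer $1\le t\le m$, put
$$r=\left\lceil\frac{t^2}{32m}\right\rceil.$$
Note that $1\le r\le t$.

**Lemma 5.1.** *Let $h$ be a fixed map from lists to items. Let $X_0$ and $W$ be disjoint sets of $t\le m$ applicants each, with independent lists from $D$. With probability at least $1-2e^{-t^2/(128m)}$, at least $r$ members $z$ of $W$ have $h(z)\in h(X_0)$.*

**Proof:** Let $\mu$ be the law of $h$ under $D$. By (4), $\mu(h(X_0))\ge t/(16m)$ except with probability $e^{-t/32}\le e^{-t^2/(128m)}$. Given such a set $h(X_0)$, the number in question is binomial with mean at least $t^2/(16m)$. Apply the Chernoff bound. ∎

**Theorem 5.1.** *Let $X\subseteq A_i$ consist of $2t$ applicants, and let $Y$ consist of $t$ applicants of weights less than $w_i$. Suppose that $m>|A_1|+\cdots+|A_i|$. Let the lists of $X\cup Y$ be drawn independently from any distribution $D$, and let all other lists be fixed arbitrarily. Then a locally popular matching exists with probability at most*
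$$7\exp\left(-2^{-27}\,t^6/m^5\right).$$

**Proof:** The set $F_{<i}$ depends only on the fixed lists. Put $h(z)=\operatorname{best}(z,F_{<i})$, so that $h=f$ on $A_i$. Split $X$ into two sets $X_0$ and $X_1$ of size $t$.

*First round.* Expose $h$ on $X_0$, and put $Q=h(X_0)$. For each $z\in X_1\cup Y$, expose whether $h(z)\in Q$, and expose $h(z)$ itself only if the answer is no. By Lemma 5.1, except with probability $4e^{-t^2/(128m)}$, we can select sets $X'\subseteq X_1$ and $Y'\subseteq Y$ of $r$ applicants each for whom the answer is yes. For each $p\in Q$, also select $x_p\in X_0$ with $h(x_p)=p$.

Condition on everything exposed. The unexposed values of $h$ lie in $Q$, so $F_{\le i}$ is now determined. It is a proper subset of $I$, by the assumption on $m$. Put $h'(z)=\operatorname{best}(z,F_{\le i})$, so that $h'=s$ on $A_i$.

The lists are still independent. Those of $X'\cup Y'$ have law $D$ conditioned on $h\in Q$. Let $\nu$ be the resulting law of the pair $(h,h')$. The list of $x_p$ has law $D$ conditioned on $h=p$, so $s(x_p)$ has the law of $h'$ under $\nu$ given $h=p$.

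*Second round.* Expose $T=h'(Y')$. We have $T\subseteq F_{>i}$. Indeed, if $y\in Y'$ belongs to $A_j$, then $h'(y)$ either lies in $F_{i+1}\cup\cdots\cup F_{j-1}$ or equals $f(y)$. Put
$$\beta=\nu(h'\in T),\qquad \beta_p=\nu(h'\in T\mid h=p).$$
By (4), $\beta\ge r/(16m)$ except with probability $e^{-r/32}$. Condition on such a set $T$.

Call $x\in X'$ *marked* if $s(x)\in T$ and $\beta_{f(x)}\ge\beta/2$. Since $\beta=\sum_p\nu(h=p)\beta_p$, and the terms with $\beta_p<\beta/2$ contribute at most $\beta/2$, each member of $X'$ is independently marked with probability at least $\beta/2$. Hence at least $r\beta/4$ members are marked, except with probability $e^{-r\beta/16}$.

If two marked applicants have the same $f$-item, Lemma 3.2 applies to them. Otherwise the marked applicants have at least $r\beta/4$ distinct $f$-items $p$. For each of these, independently, $s(x_p)\in T$ with probability $\beta_p\ge\beta/2$. If this happens for some $p$, Lemma 3.2 applies to $x_p$ and the marked applicant with $f$-item $p$. The probability that it never happens is at most
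$$(1-\beta/2)^{r\beta/4}\le e^{-r\beta^2/8}.$$

Both $r\beta/16$ and $r\beta^2/8$ are at least $r^3/(2^{12}m^2)$. So a locally popular matching exists with probability at most
$$4e^{-t^2/(128m)}+e^{-r/32}+2e^{-r^3/(2^{12}m^2)}.$$
Since $r\ge t^2/(32m)$ and $t\le m$, each exponential is at most $\exp(-2^{-27}t^6/m^5)$. ∎

When the weights are close, a single collision among displaced applicants is enough. The next theorem does not require any two weights to be equal.

**Theorem 5.2.** *Let $m\ge n$. Let $X$ and $Y$ be sets of $t$ applicants each, such that every member of $X$ is heavier than every member of $Y$ and $\max_Xw<2\min_Yw$. Let their lists be drawn independently from any distribution $D$, and let all other lists be fixed arbitrarily. Then a locally popular matching exists with probability at most*
$$4\exp\left(-2^{-11}\,t^4/m^3\right).$$

**Proof:** Use the notation of (1) with $a=\min_Yw$ and $b=\max_Xw$. The set $F^+$ depends only on the fixed lists.

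Expose $h$ on $X$, and put $Q=h(X)$. For each $y\in Y$, expose whether $h(y)\in Q$, and expose $h(y)$ if the answer is no. By Lemma 5.1, except with probability $2e^{-t^2/(128m)}$, there is a set $Y'\subseteq Y$ of $r$ applicants for whom the answer is yes. All of them are outranked.

The set $H$ is now determined. Moreover $|F^+\cup H|<n\le m$, since each applicant contributes at most one item to this set and two contribute the same one. Conditionally on the exposed information, the items $h'(y)$ for $y\in Y'$ are independent and identically distributed. By Lemma 3.3, they must be distinct if a locally popular matching exists.

By Maclaurin's inequality, $r$ independent samples from a distribution on $m$ points are most likely to be distinct when it is uniform. Their probability of being distinct is therefore at most
$$\prod_{j=1}^{r-1}\left(1-\frac jm\right)\le e^{-r(r-1)/(2m)}\le e^{1/2}\exp\left(-2^{-11}t^4/m^3\right).$$
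Adding the error from the first round gives the bound. ∎

These bounds are exponentially small when $t$ and $m$ are linear in $n$. This permits a union bound over all small deletions from the instance.

**Theorem 5.3.** *Fix $k\ge2$ weights, $\delta>0$ and $C\ge1$. There is $c>0$ such that, for all large $n$, if $|A_1|,|A_2|\ge\delta n$ and $n\le m\le Cn$, then for every $D$ the following holds with probability at least $1-e^{-cn}$: every matching is beaten by some matching with margin at least $cn$.*

**Proof:** Let $0<\varepsilon\le\delta/12$. Fix a set of at most $3\varepsilon n$ applicants and a set of at most $6\varepsilon n$ items, and delete them. The remaining lists are independent and identically distributed. With $t=\lfloor\delta n/4\rfloor$, at least $2t$ members of each of $A_1$ and $A_2$ remain. The number of remaining items exceeds $n-\delta n\ge|A_1|$.

By Theorem 5.1 with $i=1$, the reduced instance has a locally popular matching with probability at most $e^{-c_0n}$ for large $n$, where $c_0>0$ depends only on $\delta$ and $C$. The number of possible deletions is at most
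$$\left(\frac{e(C+1)}{9\varepsilon}\right)^{9\varepsilon n}.$$
Choose $\varepsilon$ so that this is at most $e^{c_0n/2}$. Then, with probability at least $1-e^{-c_0n/2}$, no reduced instance has a locally popular matching. Assume this, and let $M$ be any matching.

A switch involves at most three applicants and at most six items, namely their old and new items. Take a maximal family of switches for $M$ that are pairwise disjoint in both applicants and items. Delete everything they involve. Each deleted item was unmatched or held by a deleted applicant, so $M$ restricts to a matching of the remaining instance. By maximality, this restriction is locally popular. Hence the family has more than $\varepsilon n$ members.

Each switch has margin at least $\gamma$, the least positive signed sum of at most three weights, with repetitions allowed. Performing all the switches together gives margin at least $\gamma\varepsilon n$. Take $c=\min(c_0/2,\gamma\varepsilon)$. ∎

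## 6 Upper Bounds for the Weighted Popular Matching Problem

Let $\ell=\lfloor m/3\rfloor$, and fix disjoint sets $V_1,V_2,V_3$ of $\ell$ items each. The *layered distribution* draws the first three entries $c_1,c_2,c_3$ of a list independently, with $c_j$ uniform on $V_j$. The other items follow in a fixed order. Under this distribution, no applicant's second entry is anyone's first choice.

**Theorem 6.1.** *Let $m\ge3n$, and draw the lists independently from the layered distribution.*

*(a) With probability at least $1-n^2/\ell^2-n^4/\ell^3$, the lists admit a popular matching for every assignment of weights.*

*(b) With probability at least $1-3n^2/\ell^2-3n^6/\ell^5$, they admit a popular matching for every assignment of separated weights.*

**Proof:** Call two applicants *rivals* if they have the same first choice. A *link* is a pair of applicants with different first choices and the same value of $c_2$, each of whom has a rival. Consider the following properties.

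- **(R1)** No two rivals have the same value of $c_2$.
- **(R2)** For each item $p$, at most one link contains an applicant with first choice $p$.
- **(R3)** The applicants who belong to links have distinct values of $c_3$.

A pattern of $u$ distinct applicants and $v$ independent equalities among their entries occurs with probability at most $n^u/\ell^v$. So (R1) fails with probability at most $n^2/\ell^2$. A link, together with a rival of each member, has four applicants and three equalities. So a link exists with probability at most $n^4/\ell^3$.

Suppose that (R1) holds and (R2) fails. Take distinct links $\{x,y\}$ and $\{x',y'\}$ with $c_1(x)=c_1(x')$. By (R1), $y\ne y'$. There are two cases.

- If $y$ and $y'$ are rivals, then $x\ne x'$ by (R1). We obtain four applicants and four equalities.
- Otherwise add a rival of $y$, a rival of $y'$, and, if $x=x'$, a rival of $x$. We obtain one of two patterns with six applicants and five equalities.

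The total probability of these cases is at most $n^4/\ell^4+2n^6/\ell^5$.

Suppose that (R1) and (R2) hold and (R3) fails. If the two offending applicants lie in one link, adding rivals gives four applicants and four equalities. If they lie in different links, the four members have distinct first choices by (R2). Adding rivals then gives eight applicants and seven equalities. The total probability is at most $n^4/\ell^4+n^8/\ell^7$.

Since $n\le\ell$, all three properties hold with probability at least $1-3n^2/\ell^2-3n^6/\ell^5$.

For (a), assume that (R1) holds and that there is no link. Given any weights, assign each first choice to a heaviest applicant who ranks it first, and price it at that applicant's weight. Call the other applicants *losers*. Each loser has a rival, so their second entries are distinct. Give every loser its second entry, and set all remaining prices to $0$. Lemma 3.4 shows that this matching is popular.

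For (b), assume (R1)–(R3), and let the weights be separated. Assign and price the first choices as before, but break ties in favor of an applicant who belongs to a link. By (R2), each item has at most one such candidate. Two losers with the same second entry form a link, and the links are disjoint. Every loser who shares its second entry with no other loser receives that entry at price $0$.

It remains to serve the links $\{y,z\}$ that consist of two losers. Let $w(y)\ge w(z)$, and let $q$ be their common second entry. Give $q$ to $y$ at price $w(y)$, and give $c_3(z)$ to $z$ at price $0$. By (R3), the result is a matching. Unmatched items have price $0$.

By the tie-breaking rule, the holder of $c_1(y)$ is strictly heavier than $y$. Since the weights are separated,
$$\pi(c_1(y))\ge2w(y)=\pi(q)+w(y).$$
The applicant $z$ wants only $c_1(z)$ and $q$, and both have price at least $w(z)$. All other applicants satisfy the conditions of Lemma 3.4 as in (a). Hence the matching is popular. ∎

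We can now determine the optimal thresholds.

**Theorem 6.2.** *Fix weights $w_1>\cdots>w_k>0$ and $\delta>0$. Suppose that each category has at least $\delta n$ applicants, that $m\ge n$, and that $n\to\infty$.*

1. *Let $k=1$ and $m=\lceil\alpha n\rceil$ for a constant $\alpha\geq1$. Then $P^*\to0$ if $\alpha<\alpha_*$, and $P^*\to1$ if $\alpha>\alpha_*$.*
2. *Let $k\ge2$ with separated weights. Then $P^*\to0$ if $m/n^{6/5}\to0$, and $P^*\to1$ if $m/n^{6/5}\to\infty$.*
3. *Let $w_i<2w_{i+1}$ for some $i$. Then $P^*\to0$ if $m/n^{4/3}\to0$, and $P^*\to1$ if $m/n^{4/3}\to\infty$.*

**Proof:** For $k=1$, Theorem 4.1 gives $P^*=P(\mathcal U)$, so Proposition 2.2 applies.

The statements $P^*\to1$ in parts 2 and 3 follow from Theorem 6.1. For the statements $P^*\to0$, take $t=\lfloor\delta n/2\rfloor$. In part 2, apply Theorem 5.1 with $X\subseteq A_1$ and $Y\subseteq A_2$, noting that $m\ge n>|A_1|$. In part 3, apply Theorem 5.2 with $X\subseteq A_i$ and $Y\subseteq A_{i+1}$. In both cases we condition on the lists outside $X\cup Y$. The resulting bounds do not depend on $D$. ∎

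**Corollary 6.1.** *Let $m\ge n$, and let the weights be drawn independently, before the lists, from a fixed law on $(0,\infty)$ that is not a point mass. Put $\tau=6/5$ if any two distinct points of its support differ by a factor of at least $2$, and $\tau=4/3$ otherwise. Then $P^*$, as a function of the weights, tends in probability to $0$ if $m/n^\tau\to0$, and to $1$ if $m/n^\tau\to\infty$.*

**Proof:** Theorem 6.1 gives the convergence to $1$. If $\tau=6/5$, every point of the support is isolated and hence is an atom. With high probability two fixed atoms give categories of linear size, and Theorem 5.1 applies. Otherwise the support contains points $a<b<2a$. With high probability, small fixed neighborhoods of $b$ and $a$ provide sets $X$ and $Y$ of linear size to which Theorem 5.2 applies. ∎

## 7 Concluding Remarks

For strict, complete, independent and identically distributed lists, we have found the best threshold that any preference distribution can achieve. Mahdian's constant is optimal for a single category, and the uniform distribution is optimal for every finite size. The superlinear threshold discovered by Itoh and Watanabe persists under every distribution. For separated weights its exponent can be lowered to $6/5$, and no further.

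Some assumptions of this kind are necessary. Lists of length one always admit a popular matching. The shared distribution also matters. Suppose that each of a fixed number of categories of linear size has its own block of $2|A_i|$ items, and ranks that block first in uniformly random order. By Proposition 2.2, with high probability each block has a popular matching for its category. Pricing $F_i$ at $w_i$ in Lemma 3.4 shows that their union is popular, with only $m=2n$ items. The superlinear cost thus arises when applicants of different priority have similar tastes.

Two questions remain open. We have not determined the limit of $P^*$ when $m$ is a constant multiple of $n^{6/5}$ or $n^{4/3}$. We have also not given a criterion that decides, for an individual distribution $D$, whether weighted popular matchings are likely to exist.

## Appendix A: Proofs of Inequalities

### A.1 Proof of Inequality (3)

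The case $r=0$ is trivial. For $r\ge1$, put $\eta_j=\phi(j+1)-\phi(j)$. The derivative in (3) equals
$$r\sum_{j=0}^{r-1}\eta_j\binom{r-1}{j}\theta^j(1-\theta)^{r-1-j}.$$
The symmetry of $\phi$ gives $\eta_{r-1-j}=-\eta_j$. Pairing these terms, we obtain
$$r\sum_{j<(r-1)/2}\eta_j\binom{r-1}{j}\theta^j(1-\theta)^j\left[(1-\theta)^{r-1-2j}-\theta^{r-1-2j}\right].$$
Every $\eta_j$ in this sum is nonnegative, and so is every bracket when $\theta\le1/2$. ∎

### A.2 Proof of Inequality (4)

Call a point *large* if its mass is at least $1/(2m)$. The large points have total mass at least $1/2$. Draw the samples one at a time. Call a draw *successful* if the points drawn earlier already have total mass at least $1/4$, or if it produces a large point not seen before.

Given any history, a draw is successful with probability at least $1/4$. So the number of successes stochastically dominates a binomial variable with mean $r/4$. By the Chernoff bound, there are at least $r/8$ successes except with probability $e^{-r/32}$. In that event, either $\mu(Q)\ge1/4$ or $Q$ contains at least $r/8$ large points. Since $r\le m$, both alternatives give $\mu(Q)\ge r/(16m)$. ∎
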